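# Interpolation Conditions for Quadratic Functions with Bounds on Each Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the interpolation of first-order data by a homogeneous quadratic function on $\mathbb R^d$ whose ordered Hessian eigenvalues obey individual finite bounds $\ell_k\le\lambda_k\le u_k$. We give explicit necessary and sufficient conditions on the Gram matrix when the sequences $\ell$ and $u$ take two values each. This covers a spectral bulk with a bounded number of outliers on each side, and two clusters of prescribed sizes. The conditions bound the inertia of matrices that are linear in the Gram matrix, and they are in general not convex. For rational data they can be checked in polynomial time, as can those for constant $\ell$ or constant $u$, which follow from Krein's extension theory. Once one sequence may take two values and the other three, interpolation becomes $\exists\mathbb R$-complete, hence NP-hard.

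*Keywords:* Performance estimation, Interpolation conditions, Quadratic functions, Eigenvalue multiplicities, Inertia

## 1. INTRODUCTION

A *Performance Estimation Problem* (PEP), in the sense of Drori and Teboulle (2014), searches a class of functions for the instance on which a given method behaves worst. Taylor et al. (2017) showed that this search has an exact finite-dimensional form whenever *interpolation conditions* are available for the class.

For quadratic functions with Hessian $\mu I\preceq Q\preceq LI$, such conditions are the main theorem of Bousselmi et al. (2022), proved in Bousselmi et al. (2024). Bousselmi et al. (2025) extended them to spectra in finite unions of intervals. They also showed that convex conditions on the Gram matrix can only express *where* the eigenvalues lie, and not *how many* lie in a given region. Assumptions such as low rank, eigenvalue decay or a small number of outliers are thus outside these results.

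In this work, each eigenvalue has its own bounds $\ell_k\le\lambda_k(Q)\le u_k$. We classify the interpolation problem by the numbers $a$ and $b$ of distinct values allowed in $\ell$ and in $u$.

| Numbers of values | Result |
|---|---|
| $a=b=1$ | Bousselmi et al. (2022, 2024) |
| $a=1$ or $b=1$ | explicit conditions (Theorem 1) |
| $a=b=2$ | explicit conditions (Theorem 2) |
| all other $(a,b)$ | $\exists\mathbb R$-complete (Theorem 3) |

Theorems 2 and 3 are our contribution. Theorem 1 is essentially a Gram-matrix reading of the minimal extension of Krein (1947), and we include it to complete the classification.

Counting eigenvalues from the inertia of a scalar quadratic expression in the data is due to Lehmann (1963). We show that all such scalar tests together are insufficient when $a=b=2$, and that one family of $2\times2$ matrix tests supplies exactly what is missing. Related questions in operator theory concern extensions with eigenvalues in spectral gaps (Derkach and Malamud (1991)) or with finitely many eigenvalues outside an interval (Baidiuk and Hassi (2016)). We are not aware of an earlier criterion that combines two separate counts with bounds on the whole spectrum.

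## 2. PEP FORMULATION

Suppose that a method queries $f(x)=\frac12x^TQx$, possibly as one term of a composite objective, at points $x_1,\dots,x_N\in\mathbb R^d$. Collect the points and the gradients $g_i$ in
$$X=(x_1\cdots x_N),\qquad Y=(g_1\cdots g_N).$$
The PEP represents these vectors by their Gram matrix
$$G=(X\ \ Y)^T(X\ \ Y)=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}\in\mathbb S^{2N}.\tag{1}$$
The function values are $f_i=\frac12B_{ii}$. To impose exactly that $f$ belongs to a class, it therefore suffices to describe the matrices $G$ for which $Y=QX$ holds with an admissible $Q$.

## 3. PROBLEM STATEMENT

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. Let $\ell,u\in\mathbb R^d$ be nonincreasing with $\ell_k\le u_k$, and put $\mu=\ell_d$ and $L=u_1$. The bounds may have any sign.

*Definition 1.* A matrix $Q\in\mathbb S^d$ is *admissible* if $\ell_k\le\lambda_k(Q)\le u_k$ for all $k$. The set $\mathcal G_{\ell,u,N}$ consists of the matrices (1) with $X\in\mathbb R^{d\times N}$, $Y=QX$ and $Q$ admissible.

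Two factorizations of $G$ in $\mathbb R^d$ differ by an orthogonal matrix. Hence given vectors $(X,Y)$ in $\mathbb R^d$ have an admissible interpolant if and only if their Gram matrix lies in $\mathcal G_{\ell,u,N}$. The *reflection* $(Q,Y)\mapsto(-Q,-Y)$ exchanges lower and upper bounds.

For a symmetric matrix or quadratic form $M$, let $n_+(M)$, $n_-(M)$ and $n_0(M)$ be its numbers of positive, negative and zero eigenvalues, and write $M[x]=x^TMx$. We use four standard facts.

- $n_\pm(Z^TMZ)\le n_\pm(M)$, with equality if $Z$ is onto.
- Upper bounds on $n_+$ and $n_-$ are preserved under limits.
- The inertia of a block matrix is that of an invertible diagonal block plus that of its Schur complement.
- If $M$ is invertible and $\mathcal V$ is a subspace, then (see Maddocks (1988))
$$n_+(M)=n_+(M|_{\mathcal V})+n_0(M|_{\mathcal V})+n_+(M^{-1}|_{\mathcal V^\perp}).\tag{2}$$

## 4. INTERPOLATION CONDITIONS

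### 4.1 Main results

For a polynomial $F(\lambda)=F_0+\lambda F_1+\lambda^2F_2$ with symmetric matrix coefficients, set
$$F\langle G\rangle=F_0\otimes A+F_1\otimes B+F_2\otimes C.$$
If $Y=QX$, diagonalizing $Q$ writes $F\langle G\rangle$ in the form $Z^T\big(\bigoplus_kF(\lambda_k)\big)Z$. Thus
$$n_\pm(F\langle G\rangle)\le\sum_{k=1}^d n_\pm\big(F(\lambda_k(Q))\big).\tag{3}$$
The scalar polynomial $(\lambda-s)(\lambda-t)$ gives Lehmann's matrix
$$\Delta(s,t)=C-(s+t)B+st\,A.$$
Both theorems below contain the conditions
$$G\succeq0,\quad\operatorname{rank}G\le d,\tag{C1}$$
$$B=B^T,\tag{C2}$$
$$\Delta(\mu,L)\preceq0.\tag{C3}$$

**Theorem 1.** *Let $\ell_k=\mu$ for all $k$. Then $G\in\mathcal G_{\ell,u,N}$ if and only if (C1)–(C3) hold and*
$$n_+(\Delta(\mu,u_k))\le k-1,\qquad k=1,\dots,d.\tag{C4}$$

The case of constant $u$ follows by reflection.

Now let each sequence take two values. The last $p$ entries of $\ell$ equal $\mu$ and the others equal $s$. The first $q$ entries of $u$ equal $L$ and the others equal $t$. Then $\mu<s\le L$ and $\mu\le t<L$, and admissibility means
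$$\mu I\preceq Q\preceq LI,\qquad n_-(Q-sI)\le p,\qquad n_+(Q-tI)\le q.\tag{4}$$
For $s\le t$, this describes a bulk $[s,t]$ with at most $p$ small and $q$ large outliers. For $t<s$ and $p+q=d$, it describes exactly $p$ eigenvalues in $[\mu,t]$ and $q$ in $[s,L]$.

Define the cross-ratio
$$\chi=\frac{(t-\mu)(L-s)}{(L-t)(s-\mu)}$$
and the matrices
$$H(\kappa)=(1-\kappa^2)\begin{pmatrix}(t-\mu)\Delta(s,L)&0\\0&(L-s)\Delta(\mu,t)\end{pmatrix}+\kappa(t-s)\begin{pmatrix}\kappa&1\\1&\kappa\end{pmatrix}\otimes\Delta(\mu,L).$$

**Theorem 2.** *For the class (4), $G\in\mathcal G_{\ell,u,N}$ if and only if (C1)–(C3) hold,*
$$n_+(\Delta(s,L))\le p,\qquad n_+(\Delta(\mu,t))\le q,\tag{C5}$$
*and, for every $\kappa\in(0,1)$,*
$$\begin{cases}n_+(H(\kappa))\le p+q&\text{if }\kappa^2<\chi,\\ n_-(H(\kappa))\le p+q-d&\text{if }\kappa^2>\chi.\end{cases}\tag{C6}$$

The numerator of $\chi$ minus its denominator is $(t-s)(L-\mu)$. The second line of (C6) therefore occurs only when $t<s$.

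### 4.2 Proof of necessity

Conditions (C1) and (C2) are immediate. Conditions (C3), (C4) and (C5) are scalar instances of (3).

To prove (C6), fix $\kappa\in(0,1)$ with $\kappa^2\ne\chi$. Slightly decreasing $\mu,s$ and increasing $t,L$ preserves (4). By passing to the limit, we may thus assume that $s$ and $t$ are distinct points of $(\mu,L)$ and that $Q$ has no eigenvalue in $\{\mu,s,t,L\}$. Put
$$c(\lambda)=\mathbf 1_{\lambda<s}+\mathbf 1_{\lambda>t},\qquad\text{so that}\qquad\sum_kc(\lambda_k)\le p+q.$$

We have $H(\kappa)=F\langle G\rangle$, where the $2\times2$ polynomial $F$ is obtained by replacing each $\Delta(y,z)$ with $(\lambda-y)(\lambda-z)$. Expansion gives
$$\det F(\lambda)=(1-\kappa^2)(L-t)(s-\mu)(\chi-\kappa^2)\,(\lambda-\mu)(\lambda-s)(\lambda-t)(\lambda-L).$$
Let $\lambda\in(\mu,L)\setminus\{s,t\}$.

*Case $\kappa^2<\chi$.* If $\lambda$ is not between $s$ and $t$, then $\det F(\lambda)<0$, so $n_+(F(\lambda))=1=c(\lambda)$. If $s<\lambda<t$, the determinant is positive and the diagonal is negative, so $n_+(F(\lambda))=0$. If $t<\lambda<s$, then $c(\lambda)=2$. In all cases $n_+(F(\lambda))\le c(\lambda)$, and (3) gives the first line of (C6).

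*Case $\kappa^2>\chi$.* Here $t<s$. The determinant is negative on $(t,s)$, so $n_-(F)=1$ there. It is positive on $(\mu,t)$ and $(s,L)$. On these two intervals $F$ is positive definite, because $F_{11}(\mu)>0$ and $F_{22}(L)>0$. Hence $n_-(F(\lambda))=c(\lambda)-1$, and (3) gives the second line. ∎

### 4.3 Three lemmas

Assume (C1)–(C3) and $\mu<L$. Factor $G$ as in (1) with $X,Y\in\mathbb R^{d\times N}$, and put
$$U=LX-Y,\qquad V=Y-\mu X,\qquad D=U^TV=-\Delta(\mu,L)\succeq0.$$
Let $\mathcal L=V(\ker D)$ and $r=\dim\mathcal L$. Let $\tilde V$ be obtained by projecting the columns of $V$ orthogonally onto $\mathcal L^\perp$. On $\mathcal L^\perp$, define
$$K=\tilde VD^\dagger\tilde V^T\succeq0,$$
where $D^\dagger$ is the pseudo-inverse. The first lemma is a form of Krein's construction.

**Lemma 1.**

*(a) The columns of $U$ lie in $\mathcal L^\perp$, $KU=\tilde V$, and $U^TKU=D$.*

*(b) Let $K'\succeq0$ on $\mathcal L^\perp$ satisfy $K'U=\tilde V$. Let $Q(K')$ act as $LI$ on $\mathcal L$ and as $(\mu I+LK')(I+K')^{-1}$ on $\mathcal L^\perp$. Then $\mu I\preceq Q(K')\preceq LI$ and $Q(K')X=Y$.*

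*(c) For $\tau\ge0$, we have $n_+(V^TV-\tau D)=r+n_+(K-\tau I)$.*

*Proof.* (a) For $\eta\in\ker D$, we have $U^TV\eta=0$ and $\tilde V\eta=0$. The first identity gives the first claim, and hence $\tilde V^TU=D$. The second gives $KU=\tilde VD^\dagger D=\tilde V$. Then $U^TKU=D$.

(b) The map $z\mapsto(\mu+Lz)/(1+z)$ increases from $[0,\infty)$ onto $[\mu,L)$, which gives the bounds. Moreover, $Q(K')$ sends
$$(L-\mu)X=U+V=(I+K')U+(V-\tilde V)$$
to $\mu U+L\tilde V+L(V-\tilde V)=(L-\mu)Y$.

(c) Write $\eta=\eta_0+\eta_1$ with $\eta_0\in\ker D$ and $\eta_1\in\operatorname{range}D$. Then
$$(V^TV-\tau D)[\eta]=\|V\eta_0+(V-\tilde V)\eta_1\|^2+\big(\|\tilde V\eta_1\|^2-\tau D[\eta_1]\big).$$
For fixed $\eta_1$, the vector in the first term ranges over all of $\mathcal L$, so this term contributes $r$ positive squares. With $Z=\tilde V(D^\dagger)^{1/2}$, the second term is congruent to $Z^TZ-\tau I$ on $\operatorname{range}D$. Finally, $Z^TZ$ and $K=ZZ^T$ have the same nonzero eigenvalues. ∎

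For $k=1$, the next statement is the lemma of Yuan (1990). It is also related to the description of higher-rank numerical ranges by Li and Sze (2008). We prove the real version that we need.

**Lemma 2.** *Let $P,R\in\mathbb S^n$ satisfy $n_+((1-\theta)P+\theta R)\ge k$ for all $\theta\in[0,1]$. Then $P$ and $R$ are both positive definite on some subspace of dimension $k$.*

*Proof.* By compactness of $[0,1]$, the hypothesis survives small perturbations. Replacing $P$ and $R$ by nearby smaller matrices, we may assume that both are invertible and that $P^{-1}R$ has simple eigenvalues. Eigenvectors for distinct eigenvalues are orthogonal for both bilinear forms. Thus $\mathbb R^n$ splits, orthogonally for both forms, into one line for each real eigenvalue and one plane for each conjugate pair.

On the plane $\{zw+\bar z\bar w:z\in\mathbb C\}$ of a nonreal eigenpair $(\lambda,w)$, the forms are $\operatorname{Re}(\gamma z^2)$ and $\operatorname{Re}(\lambda\gamma z^2)$, with $\gamma=2w^TPw\ne0$. Every combination of them has at most one positive eigenvalue, and some $z$ makes both positive. Select such a vector in each plane, and select a vector in each line on which both forms are positive. If this gives at least $k$ vectors, we are done.

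Otherwise it gives $k-m$ vectors with $m>0$. Lines on which both forms are negative contribute nothing. The other lines are of two types.

- If $P[v_i]>0>R[v_i]$, the combination is positive on $v_i$ exactly for $\theta<\alpha_i$, for some $\alpha_i\in(0,1)$.
- If $P[w_j]<0<R[w_j]$, it is positive on $w_j$ exactly for $\theta>\beta_j$, for some $\beta_j\in(0,1)$.

The hypothesis at $\theta=0$ and $\theta=1$ gives at least $m$ lines of each type. Order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$.

Let $i+j=m+1$. Then $\alpha_i>\beta_j$, since otherwise at most $(i-1)+(j-1)=m-1$ of these lines would be positive at $\theta=\alpha_i$. The inequality $\alpha_i>\beta_j$ is equivalent to
$$\frac{|R[v_i]|}{R[w_j]}<\frac{P[v_i]}{|P[w_j]|}.$$
For $c^2$ strictly between these ratios, both forms are positive on $v_i+cw_j$. We now have $k$ vectors that are positive and mutually orthogonal for both forms. ∎

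The third lemma is the key step. It chooses a single correction that respects two eigenvalue counts pulling in opposite directions.

**Lemma 3.** *Let $S,T\in\mathbb S^d$ and $U\in\mathbb R^{d\times N}$ satisfy $n_+(T)\le q$ and $n_+(U^TSU)\le p$. Suppose that, for every $\kappa\in[0,1]$, the form*
$$\Phi_\kappa(x,\xi)=T[x]+S[\kappa x+U\xi]$$
*satisfies $n_+(\Phi_\kappa)\le p+q$. Then for every $\varepsilon>0$ there is $W\succeq0$ with $WU=0$ such that*
$$n_+(T+W-\varepsilon I)\le q,\qquad n_+(S-W-\varepsilon I)\le p.$$

*Proof.* Decrease $\varepsilon$ so that $S_\varepsilon=S-\varepsilon I$ and $T_\varepsilon=T-\varepsilon I$ are invertible. Put
$$\alpha=n_+(S_\varepsilon)-p,\qquad\beta=q-n_+(T_\varepsilon)\ge0.$$
If $\alpha\le0$, take $W=0$. Otherwise, let the $n$ columns of $E$ be a basis of $(\operatorname{range}U)^\perp$, and set
$$\hat S=E^TS_\varepsilon^{-1}E,\qquad\hat T=E^TT_\varepsilon^{-1}E.$$

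The form $S$ is positive definite on any subspace where $S_\varepsilon$ is nonnegative. Hence $S_\varepsilon$ has $n_++n_0\le p$ on $\operatorname{range}U$. Likewise, $T_\varepsilon\oplus S_\varepsilon$ has $n_++n_0\le p+q$ on the subspace $\{(x,\kappa x+U\xi)\}$, whose orthogonal complement is $\{(-\kappa Ef,Ef):f\in\mathbb R^n\}$. Applying (2) twice gives
$$n_+(\hat S)\ge\alpha,\qquad n_+(\hat S+\kappa^2\hat T)\ge\alpha-\beta\quad(0\le\kappa\le1).$$

By Lemma 2, both $\hat S$ and $\hat S+\hat T$ are positive definite on a subspace $\mathcal F_0$ of dimension $\max(\alpha-\beta,0)$. Extend it to a subspace $\mathcal F$ of dimension $\alpha$ on which $\hat S$ is positive definite. Define $\Omega\succ0$ by
$$\Omega[f+f']=\hat S[f]+\gamma\|f'\|^2,\qquad f\in\mathcal F,\quad f'\in\mathcal F^\perp.$$
For large $\gamma$, the form $\Omega+\hat T$ is positive definite on $\mathcal F_0\oplus\mathcal F^\perp$, which has codimension at most $\beta$. The form $\Omega-\hat S$ vanishes on $\mathcal F$. Therefore
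$$n_-(\Omega+\hat T)\le\beta,\qquad n_+(\Omega-\hat S)\le n-\alpha.$$

Take $W=E\Omega^{-1}E^T$, so that $W\succeq0$ and $WU=0$. Comparing the two Schur complements in each of
$$\begin{pmatrix}T_\varepsilon&E\\E^T&-\Omega\end{pmatrix},\qquad\begin{pmatrix}S_\varepsilon&E\\E^T&\Omega\end{pmatrix}$$
gives
$$n_+(T_\varepsilon+W)=n_+(T_\varepsilon)+n_-(\Omega+\hat T)\le q,$$
$$n_+(S_\varepsilon-W)=n_+(S_\varepsilon)+n_+(\Omega-\hat S)-n\le p.\qquad∎$$

### 4.4 Proof of sufficiency

For $s,t\in[\mu,L)$, put $\sigma=\frac{s-\mu}{L-s}$ and $\tau=\frac{t-\mu}{L-t}$. The map $z\mapsto(\mu+Lz)/(1+z)$ sends $\sigma$ to $s$ and $\tau$ to $t$. Direct substitution gives
$$\sigma U^TU-D=\frac{L-\mu}{L-s}\Delta(s,L),\qquad V^TV-\tau D=\frac{L-\mu}{L-t}\Delta(\mu,t).\tag{5}$$

*Proof of Theorem 1.* If $\mu=L$, then (C3) gives $Y=\mu X$. Otherwise, Lemma 1 and (5) show that the interpolant $Q(K)$ satisfies
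$$n_+(Q(K)-tI)=n_+(\Delta(\mu,t))\qquad\text{for all }t\in[\mu,L).$$
Condition (C4) then gives $\lambda_k(Q(K))\le u_k$ for all $k$. ∎

*Proof of Theorem 2.* Assume first that $s<L$, so that $\chi=\tau/\sigma$.

*Step 1: one form for both lines of (C6).* Fix $\kappa\in(0,1)$ with $\rho=\tau-\kappa^2\sigma\ne0$. For $x\in\mathbb R^d$ and $\xi,\eta\in\mathbb R^N$, put
$$\zeta=(1-\kappa^2)\eta-\kappa\xi,\qquad w=\kappa\sigma U\xi+V\zeta,$$
$$\Psi(x,\xi,\eta)=-\rho\|x\|^2+2x^Tw+\sigma\|U\xi\|^2-D[\xi]-(1-\kappa^2)D[\eta].$$
Completing the square gives $\Psi=-\rho\|x-w/\rho\|^2+\Theta(\xi,\zeta)/\rho$, where
$$\begin{aligned}\Theta&=\sigma\tau\|U\xi\|^2+\|V\zeta\|^2+2\kappa\sigma\,\xi^TD\zeta-\frac{\rho}{1-\kappa^2}\big(D[\xi]+2\kappa\,\xi^TD\zeta+D[\zeta]\big)\\&=\tau(\sigma U^TU-D)[\xi]+(V^TV-\tau D)[\zeta]-\frac{\kappa(\tau-\sigma)}{1-\kappa^2}\big(\kappa D[\xi]+2\,\xi^TD\zeta+\kappa D[\zeta]\big).\end{aligned}$$
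Let $c=\frac{L-\mu}{(L-s)(L-t)}>0$, so that $\tau-\sigma=c(t-s)$. By (5), the matrix of $\Theta$ is $cH(\kappa)/(1-\kappa^2)$. Hence $n_+(\Psi)=n_+(H(\kappa))$ if $\rho>0$, and $n_+(\Psi)=d+n_-(H(\kappa))$ if $\rho<0$. In both cases, (C6) says that
$$n_+(\Psi)\le p+q.$$

*Step 2: removal of $\mathcal L$.* Write $x=x_0+x_1$ with $x_0\in\mathcal L$ and $x_1\in\mathcal L^\perp$, and write $\eta=\eta_0+\eta_1$ as in Lemma 1. Then
$$\Psi(x,\xi,\eta)=\Psi(x_1,\xi,\eta_1)+x_0^Tz,\qquad z=-\rho x_0+2(V-\tilde V)\zeta\in\mathcal L.$$
When only $\eta_0$ varies, $z$ ranges over all of $\mathcal L$. The term $x_0^Tz$ therefore contributes exactly $r$ positive squares.

Now restrict to $\eta_1=D^\dagger\tilde V^Tx_1$. By Lemma 1(a),
$$\Psi(x_1,\xi,\eta_1)=(K-\tau I)[x_1]+(\sigma I-K)[\kappa x_1+U\xi].\tag{6}$$
So the right-hand side of (6) has at most $p+q-r$ positive squares. By taking limits, this holds for every $\kappa\in[0,1]$.

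*Step 3: construction of the interpolant.* On $\mathcal L^\perp$, let $T=K-\tau I$ and $S=\sigma I-K$. Lemma 1, (5) and (C5) give
$$n_+(T)\le q-r,\qquad n_+(U^TSU)\le p.$$
With Step 2, these are the hypotheses of Lemma 3 for the counts $p$ and $q-r$.

For each $\varepsilon>0$, we obtain $K_\varepsilon=K+W\succeq0$ with $K_\varepsilon U=\tilde V$. It has at most $q-r$ eigenvalues above $\tau+\varepsilon$ and at most $p$ below $\sigma-\varepsilon$. By Lemma 1(b), the matrices $Q(K_\varepsilon)$ map $X$ to $Y$ and lie between $\mu I$ and $LI$. Their $r$ additional eigenvalues equal $L$. Any limit point as $\varepsilon\to0$ therefore maps $X$ to $Y$ and satisfies (4).

*Step 4: the case $s=L$.* Reflection preserves $\chi$, exchanges the two inequalities of (C5), and exchanges the two diagonal blocks of $H(\kappa)$. It thus reduces the case $s=L$, $t>\mu$ to the one just treated.

It remains to consider $s=L$ and $t=\mu$. For $t=\mu$ and any $s\in(\mu,L]$, the quadratic form of $H(\kappa)$ is
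$$(s-\mu)D[\kappa\xi+\zeta]+(1-\kappa^2)\big((L-s)V^TV-(s-\mu)D\big)[\zeta].$$
As $\chi=0$, condition (C6) reads
$$n_-\big((L-s)V^TV-(s-\mu)D\big)\le p+q-d.$$
This matrix decreases with $s$, so (C6) at $s=L$ implies (C6) at every $s\in(\mu,L)$. The same holds for (C5), since $n_+(\sigma U^TU-D)\le\operatorname{rank}U=n_+(\Delta(L,L))$. Apply Steps 1–3 for $s<L$ and take a limit point of the interpolants as $s\to L$. ∎

## 5. RELATION WITH EARLIER INTERPOLATION CONDITIONS

When $\ell$ and $u$ are both constant, (C4) follows from (C3). Leaving $d$ free removes the rank condition, and Theorem 1 becomes the theorem of Bousselmi et al. (2022).

The next example shows what (C6) adds. Let $d=4$, $N=2$ and
$$\ell=(-1,-1,-1,-2),\qquad u=(2,1,1,1),$$
so that the bulk is $[-1,1]$ and $p=q=1$. Consider
$$A=I,\qquad B=0,\qquad C=\operatorname{diag}(c_1,c_2),\qquad 1\le c_2\le2\le c_1\le4.$$
Conditions (C1)–(C3) and (C5) hold. The four eigenvalues of $H(\kappa)$ are
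$$(1\pm\kappa)\big(3(c_i-2)\mp\kappa(c_i+2)\big),\qquad i=1,2.$$
Three of them are positive exactly when
$$\frac{3(2-c_2)}{c_2+2}<\kappa<\frac{3(c_1-2)}{c_1+2}.$$
Both endpoints lie in $[0,1]$, so Theorem 2 gives
$$G\in\mathcal G_{\ell,u,2}\iff c_1c_2\le4.\tag{7}$$

*The set $\mathcal G_{\ell,u,2}$ is not convex.* The pairs $(4,1)$ and $(2,2)$ satisfy (7), but their midpoint does not. No system of linear matrix inequalities describes this class, even with auxiliary variables.

*Scalar tests are insufficient.* A polynomial $F=\alpha\lambda^2+\beta\lambda+\gamma$ tests whether $n_+(F\langle G\rangle)\le\#\{k:F(\lambda_k)>0\}$ for some admissible spectrum. Every $G$ in the example passes every such test, including those with $c_1c_2>4$.

This is clear if $F$ is positive somewhere on $[-1,1]$. Otherwise $\gamma\le0$, and $F\langle G\rangle=\operatorname{diag}(\alpha c_1+\gamma,\alpha c_2+\gamma)$. One positive entry forces $\alpha>0$ and $F(2)+F(-2)=2(4\alpha+\gamma)>0$. Two positive entries force
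$$F(\pm2)+2F(\mp1)=3(2\alpha+\gamma)>0,$$
so both $F(2)$ and $F(-2)$ are positive. In either case, the spectrum $(2,0,0,-2)$ satisfies the inequality.

## 6. ANALYSIS OF THE GENERAL CASE

Let $\mathrm{INT}(a,b)$ be the following decision problem. The input consists of a rational matrix $G$ and rational vectors $\ell,u$ with at most $a$ and $b$ distinct entries respectively, where $a$ and $b$ may be infinite. The question is whether $G\in\mathcal G_{\ell,u,N}$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and it contains NP. We use the following result of Schaefer (2013). It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, with coincidences allowed, so that every edge has length one. We call such a graph *realizable*.

**Theorem 3.** *If $\min(a,b)=1$ or $a=b=2$, then $\mathrm{INT}(a,b)$ is solvable in polynomial time. In every other case it is $\exists\mathbb R$-complete. Hardness already holds when the entries of $\ell$ lie in $\{1,2\}$ and those of $u$ lie in $\{3,4,5\}$.*

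*Proof of tractability.* The inertia of a rational symmetric matrix is computable in polynomial time, so only (C6) needs an argument.

In $\det(zI-H(\kappa))$, let $h(\kappa)$ be the coefficient of the lowest power of $z$ whose coefficient is not identically zero. It has degree at most $4N$ and is computable in polynomial time. The rank of $H(\kappa)$, and hence its inertia, is constant on every interval free of roots of $h$.

By real root isolation, choose one rational point in each component of
$$\{\kappa\in(0,1):h(\kappa)(\kappa^2-\chi)\ne0\}.$$
It suffices to check (C6) at these points, because the remaining cases follow by limits.

*Proof of completeness.* Membership in $\exists\mathbb R$ follows by taking $X$, the ordered eigenvalues and an orthonormal eigenbasis as unknowns. By reflection, it is enough to prove the last sentence of the theorem.

*Step 1: from a graph to three quadratic forms.* Orient the $m\ge1$ edges of a graph, and put $k=2m$ and $n=2k$. The lists of edge vectors of all planar placements form a rational subspace $\mathcal C\subseteq(\mathbb R^2)^m=\mathbb R^k$. Let $J$ be the orthogonal projector onto $\mathcal C^\perp$, and let
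$$\Lambda=\operatorname{diag}(1,1,2,2,\dots,m,m),\qquad v=(1,0,1,0,\dots,1,0)^T.$$
On $\mathbb R^k\times\mathbb R^k$, define
$$P_1=\|x\|^2-\|y\|^2,\qquad P_2=\Lambda[y]-\Lambda[x],\qquad P_3=\|x\|^2-\tfrac1m(v^Tx)^2-\|Jy\|^2.$$

A $k$-dimensional subspace on which $P_1\ge0$ has the form $\{y=Ox\}$ with $O^TO\preceq I$. On it, $P_2\ge0$ means $O^T\Lambda O\succeq\Lambda$. Taking determinants shows that $O$ is orthogonal, and taking traces then gives $O^T\Lambda O=\Lambda$. So $O$ is block diagonal with orthogonal $2\times2$ blocks. Conversely, every such $O$ makes $P_1$ and $P_2$ vanish.

For such $O$, the condition $P_3\ge0$ reads $vv^T/m+O^TJO\preceq I$. Both terms are orthogonal projectors, so this holds exactly when $JOv=0$, that is, when $Ov\in\mathcal C$. As $O$ varies, $Ov$ ranges over all lists of $m$ unit vectors. Hence the graph is realizable if and only if $P_1,P_2,P_3$ are nonnegative on a common $k$-dimensional subspace.

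*Step 2: from the forms to matrix inequalities.* Put $T_j=(I-P_j/(2m))^{-1}\succ0$. For $E\in\mathbb R^{n\times k}$ with orthonormal columns,
$$EE^T\preceq T_j\iff E^TT_j^{-1}E\preceq I\iff E^TP_jE\succeq0.$$
A positive semidefinite matrix with at least $k$ eigenvalues $\ge1$ dominates an orthogonal projector of rank $k$. So the graph is realizable if and only if some $Z\in\mathbb S^n$ satisfies
$$0\preceq Z\preceq T_j\quad(j=1,2,3),\qquad n_-(Z-I)\le k.\tag{8}$$

*Step 3: from (8) to interpolation.* Let $(M_1,\dots,M_5)=(0,I,T_1,T_2,T_3)$. Put $z_i=i+\frac12$ for $i=1,\dots,4$, and $\omega(z)=\prod_i(z-z_i)$. Let $R$ be the symmetric matrix polynomial of degree at most four with $R(j)=\omega(j)M_j$ for $j=1,\dots,5$. Partial fractions define symmetric matrices $W_0,\dots,W_4$ through
$$\frac{\prod_{j=1}^5(z-j)\,I+\varepsilon R(z)}{\omega(z)}=zI+W_0+\sum_{i=1}^4\frac{W_i}{z_i-z}.\tag{9}$$
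Since the $z_i$ interlace $1,\dots,5$, the matrices $W_1,\dots,W_4$ are fixed positive multiples of $I$ when $\varepsilon=0$. They are affine in $\varepsilon$, so we can compute a rational $\varepsilon>0$ of polynomial size for which they remain positive definite.

Set $d=5n$, $N=4n$ and
$$A_0=\operatorname{diag}(z_1I_n,\dots,z_4I_n),\qquad B_0=(W_1^{1/2}\ \cdots\ W_4^{1/2}),$$
$$Q_Z=\begin{pmatrix}A_0&B_0^T\\B_0&\varepsilon Z-W_0\end{pmatrix},\qquad X=\begin{pmatrix}\operatorname{diag}(W_1^{1/2},\dots,W_4^{1/2})\\0\end{pmatrix}.$$
The matrix $Y=Q_ZX$ does not depend on $Z$. The symmetric interpolants of $(X,Y)$ are exactly the matrices $Q_Z$ with $Z\in\mathbb S^n$. The Gram matrix is rational and computable in polynomial time, because
$$A=\operatorname{diag}(W_i),\qquad B=\operatorname{diag}(z_iW_i),\qquad C=\operatorname{diag}(z_i^2W_i)+(W_iW_j)_{i,j=1}^4.$$

By (9), the Schur complement of $A_0-jI$ in $Q_Z-jI$ is $\varepsilon(Z-M_j)$. For $j=1,\dots,5$, it follows that
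$$n_-(Q_Z-jI)=(j-1)n+n_-(Z-M_j),$$
$$n_+(Q_Z-jI)=(5-j)n+n_+(Z-M_j).$$
Thus (8) holds exactly when $Q_Z$ has its spectrum in $[1,5]$, with at most $n+k$ eigenvalues below $2$, at most $2n$ above $3$, and at most $n$ above $4$. This is admissibility for
$$\ell=(2,\dots,2,\underbrace{1,\dots,1}_{n+k}),\qquad u=(\underbrace{5,\dots,5}_{n},\underbrace{4,\dots,4}_{n},3,\dots,3).\qquad∎$$

## 7. CONCLUSION

The interpolation theorem for quadratic functions extends to classes that count eigenvalues. Scalar inertia tests are exact when one of the two bounding sequences is constant. When each sequence takes two values, the additional family $H(\kappa)$ makes the conditions exact, in every dimension and for any number of points. Unless $\mathrm P=\exists\mathbb R$, these are the only pairs $(a,b)$ for which interpolation can be decided in polynomial time.

The new conditions give exact PEP constraints, but by (7) the resulting problems are in general not convex. Solving them for specific methods on composite objectives is left open, as is the corresponding classification for rectangular operators with a bound on each singular value.
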